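# MAP Inference with Minimal Communication: the Approximation Threshold in Arbitrary Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each node of a directed graphical model observes its own binary hidden variable in noise and sends a one-bit decision to its children. We consider the offline design of these decisions for maximum a-posteriori (MAP) assignment. The algorithm of Kreidl and Willsky offers only a local optimality guarantee, and is efficient only for trees with additive costs. We give a polynomial-time algorithm for *every* directed acyclic network. Its word error rate is at most $\alpha^*+\varepsilon$ times the *global* optimum, plus an inverse-polynomial tolerance, where $\alpha^*$ is a universal constant between $15/14$ and $6/5$. By the recently announced Unique Games theorem, every smaller factor is NP-hard. We also determine the best factors attainable with no tolerance and the best exponent for the probability of correct assignment, and we show that the bit error rate admits no comparable guarantee.

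## 1 Introduction

When a graphical model is spread over a network of processors, Belief Propagation may demand more communication than the network can afford. Kreidl and Willsky [1] studied an extreme alternative: a single forward sweep in which each node decides on its own hidden bit and passes that decision to its children. The work of inference then moves offline, into the choice of the local rules. Their two objectives are the word error rate, for MAP assignment, and the bit error rate, for maximum posterior-marginal (MPM) assignment.

The main result of [1, Propositions 2–4] is an offline iteration whose penalty is non-increasing and converges. It leaves two difficulties open. Firstly, the iteration seeks only *person-by-person* (pbp) optimality, meaning that no single rule can be improved, and this gives no bound relative to the best strategy. Secondly, an iteration takes time exponential in the network size unless further structure is present. The efficient version requires a Markov hidden process, a tree and an additive cost. The last requirement excludes the word error rate even on trees. Later approximation schemes with global guarantees require bounded treewidth [3].

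We remove both difficulties for MAP assignment. We keep the Markov assumption and place no restriction on the acyclic graph. With $J$ the word error rate and $J^*$ its network-constrained optimum, we compute a strategy satisfying

$$J(\gamma)\le(\alpha^*+\varepsilon)J^*+\tau,\qquad \tfrac{15}{14}\le\alpha^*\le\tfrac65,$$

in time polynomial in the model size and $1/\tau$. The strategy is also pbp-optimal to within $\tau$. The constant $\alpha^*$ is the exact threshold of approximability, already for networks with two parents per node.

The idea is that a correct assignment can survive only a few uncertain decisions. However large the network, each realization of the noise can therefore be summarized by a decision tree of bounded size. Strategy design becomes a constraint satisfaction problem over such trees. Conversely, every problem of that kind can be embedded in a network.

Section 2 formulates the problem. Section 3 states and proves the results, the principal ones being Propositions 2 and 3. Section 4 discusses earlier work and what remains open.

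## 2 Variational Formulation

### 2.1 Penalty Function and Network Constraints

Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,N\}$, with parent sets $\pi(n)\subset\{1,\dots,n-1\}$. Node $n$ has a hidden bit $X_n$ and a real observation $Y_n$. A *strategy* $\gamma\in\Gamma^{\mathcal G}$ consists of measurable rules $\gamma_n:\mathbb R\times\{0,1\}^{|\pi(n)|}\to\{0,1\}$, which produce the decisions $U_n=\gamma_n(Y_n,U_{\pi(n)})$. The penalty and its optimum are

$$J(\gamma)=\Pr[U\ne X],\qquad J^*=\inf_{\gamma\in\Gamma^{\mathcal G}}J(\gamma).\tag{1}$$

In a *randomized* strategy, node $n$ uses private coins to answer $v$ with probability $a_n(v|y,s)$ when it observes $y$ and receives $s$. Conditioning on the coins shows that such strategies also have penalty at least $J^*$.

**Assumption 1** *The joint distribution satisfies $p(x,y)=\prod_n p(x_n,y_n|x_{\pi(n)})$.*

This assumption is in force throughout. It includes the models $\prod_n p(x_n|x_{\pi(n)})p(y_n|x_n)$ of [1, Proposition 4].

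### 2.2 Offline Computation

The size of the model is $S=\sum_n2^{|\pi(n)|}$, the number of rows in its conditional probability tables. The *local posterior* at node $n$ is

$$q_n(v|y,s)=\Pr[X_n=v\mid Y_n=y,\ X_{\pi(n)}=s].$$

Our algorithms access the model only by sampling from $p(x_n,y_n|s)$ and evaluating $q_n$, each counted as one operation. Any rule that an algorithm returns must be executable in polynomial time.

Our lower bounds use only *simple networks*. These have rational tables and at most two parents per node, and each node is either *observed* ($Y_n=X_n$) or *blind* ($Y_n$ is constant). A *coin* is a parentless node. A *gate* is a node whose hidden bit is a deterministic function of its parents' hidden bits.

## 3 Main Results

Three examples show where the difficulty lies.

*Example 1:* Take the network $1\to2$ with $X_1=X_2$ a fair bit, node 1 observed and node 2 blind. Then $J^*=0$. The strategy $U_1=1-Y_1$, $U_2=1-U_1$ has penalty 1, and so does every strategy differing from it at only one node. A pbp-optimal strategy can thus be as bad as possible.

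*Example 2:* A *penalty gadget* on a node $Z$ consists of $g$ blind children whose hidden bits are all zero if $Z=0$, and independent and fair if $Z=1$. If $Z$ is itself a blind fair coin, deciding 0 allows overall success with probability $1/2$, while deciding 1 allows only $2^{-g-1}$. Locally equivalent decisions can thus have very different consequences.

*Example 3:* Suppose no node has two parents. Let $V_n(s)$ be the best probability that $n$ and all its descendants are correct, given that its parent has hidden value $s$ and is correct. A node may use a separate rule for each received value, so

$$V_n(s)=E\Big[\max_v\ q_n(v|Y_n,s)\prod_{j:\,\pi(j)=\{n\}}V_j(v)\ \Big|\ X_{\pi(n)}=s\Big].$$

One reverse pass then solves (1). Hardness requires at least two parents per node.

### 3.1 A Path Representation

Let $r_n(v|s)$ be the probability that rule $n$, on receiving $s$, answers $v$ when $X_n=v$ and $X_{\pi(n)}=s$. The event $U=X$ occurs exactly when every rule is correct upon receiving the true values of its parents. Hence, for deterministic and randomized strategies alike,

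$$1-J=\sum_x\prod_n p(x_n|x_{\pi(n)})\,r_n(x_n|x_{\pi(n)}).\tag{2}$$

Now draw, independently for every $n$ and $s$, an observation $Y_{n,s}\sim p(y_n|s)$, and call the whole array $\omega$. View each $x\in\{0,1\}^N$ as a *path* whose $n$th step reads $Y_{n,s_n}$, where $s_n=x_{\pi(n)}$, and chooses $x_n$. Its *reward* is

$$R(x,\omega)=\prod_n q_n(x_n|Y_{n,s_n},s_n).$$

A deterministic strategy follows the path $x^\gamma(\omega)$ defined by $x_n=\gamma_n(Y_{n,s_n},s_n)$.

**Lemma 1** *Every randomized strategy satisfies*

$$1-J=E\sum_xR(x,\omega)\prod_na_n(x_n|Y_{n,s_n},s_n).$$

*In particular, $J(\gamma)=E[1-R(x^\gamma(\omega),\omega)]$ for deterministic $\gamma$.*

*Proof.* Bayes' rule gives $p(v|s)r_n(v|s)=E[q_n(v|Y_{n,s},s)\,a_n(v|Y_{n,s},s)]$. Substitute this in (2) and use the independence of the entries of $\omega$. ∎

This already gives global guarantees with no offline coordination.

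**Proposition 1** *In every network:*

*(a) choosing $v$ to maximize $q_n(v|y,s)$ gives $J\le2J^*$;*

*(b) choosing $v$ with probability proportional to $q_n(v|y,s)^2$ gives $J\le\frac32J^*$;*

*(c) choosing $v$ with probability $q_n(v|y,s)$ gives $1-J\ge(1-J^*)^2$.*

*Proof.* Let $M=\max_xR(x,\omega)$, and let $q_1,\dots,q_N>0$ be the factors along a maximizing path. Lemma 1 gives $J^*\ge E[1-M]$.

(a) If $M>1/2$, then every $q_n>1/2$ and the strategy follows the maximizing path. Otherwise its loss is at most $1\le2(1-M)$.

(b) Put $o_n=(1-q_n)/q_n$. The rule leaves the maximizing path at step $n$ with probability $(1-q_n)^2/(q_n^2+(1-q_n)^2)\le o_n/2$. Also $\sum_no_n\le\prod_n(1+o_n)-1=1/M-1$. That path alone therefore contributes at least $M-\frac12(1-M)$ to the sum in Lemma 1.

(c) Here $1-J=E\sum_xR(x,\omega)^2\ge E[M^2]\ge(E[M])^2$. ∎

### 3.2 Query Programs and the Constant $\alpha^*$

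To do better, the rules must be coordinated. The following finite problem captures what has to be coordinated.

A *query program* $P$ has Boolean variables $z_i$, each with a rational *bias* $b_i\in(0,1)$. We write $b_i(1)=b_i$ and $b_i(0)=1-b_i$. It also has a list of binary decision trees, with nonnegative rational weights summing to one. Each tree makes at least one query and never queries a variable twice along a path. We identify a leaf $\ell$ with the set of query–answer pairs $(i,v)$ leading to it. The leaf pays a rational reward $\rho_\ell$ satisfying

$$0\le\rho_\ell\le W_\ell:=\prod_{(i,v)\in\ell}b_i(v).\tag{3}$$

Let $\mathrm{val}(z)$ be the weighted average reward of assignment $z$, and let $\mathrm{opt}(P)$ be its maximum.

Query programs can be written as ordinary constraint satisfaction problems. A *template* is a tree as above on formal arguments with given biases. For a finite set $\Lambda$ of templates, let $B$ be the set of biases it uses and let $D=\{0,1\}^B$. A template defines a payoff function of $D$-valued arguments, by reading coordinate $b$ of each argument of bias $b$. An *instance* $I$ of $\Lambda$ is a weighted average of these functions, applied to tuples of $D$-valued variables.

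Every query program built from $\Lambda$ is such an instance. Conversely, splitting each variable into its coordinates turns an instance into a query program with the same values. Any repeated query can be skipped, which preserves (3).

Let $\mathrm{sdp}(I)\ge\mathrm{opt}(I)$ be the value of the basic semidefinite relaxation [7], [8]. This relaxation chooses, for each payoff term, a distribution on the values of its variables. It maximizes the expected payoff, subject to the one- and two-variable marginals being the inner products of a common family of vectors. In particular, these marginals agree across terms. Put $\sigma_\Lambda(c)=\inf\{\mathrm{opt}(I):\mathrm{sdp}(I)\ge c\}$. We use two results, valid for every finite family $\Lambda$ of $[0,1]$-valued payoff functions on a finite domain and every fixed $\eta>0$.

- **Rounding** (Raghavendra and Steurer [8]). In polynomial time one can find, with high probability, an assignment of value at least $\sigma_\Lambda(\mathrm{sdp}(I)-\eta)-\eta$.
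- **Hardness** (Raghavendra [7]). Given the Unique Games Conjecture [9], for each fixed instance $I_0$ it is NP-hard to distinguish instances with $\mathrm{opt}\ge\mathrm{sdp}(I_0)-\eta$ from those with $\mathrm{opt}\le\mathrm{opt}(I_0)+\eta$.

A proof of the conjecture appears in the preprint [10]. We indicate the one statement that depends on it.

Define

$$\alpha^*=\sup_\Lambda\ \sup_I\ \frac{1-\mathrm{opt}(I)}{1-\mathrm{sdp}(I)},\tag{4}$$

where $\Lambda$ ranges over all finite sets of templates. The denominators are positive by (3).

To bound $\alpha^*$ we use a linear relaxation. Its variables are a distribution $t_i$ on $\{0,1\}$ for each $i$, and a distribution $\mu$ on the leaves of each tree. Its constraints are $\mu_\ell\le t_i(v)$ for all $(i,v)\in\ell$. Its value $\mathrm{lp}(P)\ge\mathrm{opt}(P)$ is the largest weighted average, over the trees, of $\sum_\ell\mu_\ell\rho_\ell$.

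**Lemma 2** *Given $P$ and $\eta>0$, one can find an assignment with*

$$1-\mathrm{val}(z)\le\tfrac65\,(1-\mathrm{lp}(P))+\eta$$

*in time polynomial in the size of $P$ and $1/\eta$. Moreover, $15/14\le\alpha^*\le6/5$.*

*Proof.* For $t\in[\frac12,1]$ let $\lambda(t)=\max\{1,\,1+\frac{63}{20}(t-\frac59)\}$, so that $\lambda(1)=\frac{12}5$. Define

$$\Phi(b,t)=\begin{cases}1-(1-b)^{\lambda(t)},&t\ge\frac12,\\ b^{\lambda(1-t)},&t\le\frac12.\end{cases}$$

This function is nondecreasing in both arguments and satisfies $\Phi(b,t)+\Phi(1-b,1-t)=1$. Solve the linear program, and independently set $z_i=v$ with probability $\Phi(b_i(v),t_i(v))$. We claim that

$$\Phi(b,t)\,\Phi(b',t)\ge\Phi(bb',t),\tag{5}$$

$$\Phi(r,t)\ge t\,h(r),\qquad\text{where } h(r)=\tfrac15(6-1/r),\quad 0<r\le1.\tag{6}$$

Inequality (5) is an equality for $t\le\frac12$. For $t>\frac12$, put $u=1-b$ and $u'=1-b'$. Then (5) reads

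$$(u+u'-uu')^\lambda+(uu')^\lambda\ge u^\lambda+(u')^\lambda.$$

This follows from convexity, since both pairs of bases have the same sum and $uu'\le\min\{u,u'\}$.

For (6) we may assume $r>1/6$, so that $h(r)>0$. There are three cases.

*Case $\frac49\le t\le\frac59$.* Here $\Phi(r,t)=r$, and $r\ge\frac59h(r)$ is equivalent to $(3r-1)^2\ge0$.

*Case $t\ge\frac59$.* On this interval $\Phi(r,t)$ is concave in $t$, so it remains to check $t=1$. There (6) follows from $r(1-r)^{7/5}\le\frac15$. The left side is largest at $r=\frac5{12}$, and the bound holds there because $(7/12)^7<0.023<(12/25)^5$.

*Case $t\le\frac49$.* With $\lambda=\lambda(1-t)\in[1,\frac{12}5]$ we have $t=\frac{20}{63}(\frac{12}5-\lambda)$. The minimum of $r^\lambda/h(r)$ is attained at $r_\lambda=(\lambda+1)/(6\lambda)$, and equals $\kappa(\lambda)=5\lambda r_\lambda^{\lambda+1}$. Differentiation gives

$$\frac{\kappa'}{\kappa}=\ln r_\lambda,\qquad \frac{\kappa''}{\kappa}=(\ln r_\lambda)^2-\frac1{\lambda(\lambda+1)}\ge(\ln3)^2-\frac12>0.$$

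So $\kappa$ lies above its tangent at $\lambda=\frac53$, which is

$$\kappa(\tfrac53)\left[1-(\lambda-\tfrac53)\ln\tfrac{15}4\right].$$

Here $\kappa(\frac53)=\frac{25}3(\frac4{15})^{8/3}>0.24$ and $1.32<\ln\frac{15}4<1.33$. The tangent therefore exceeds $\frac49$ at $\lambda=1$ and is positive at $\lambda=\frac{12}5$. It thus dominates $\frac{20}{63}(\frac{12}5-\lambda)$ on the whole interval, which proves (6).

By monotonicity, (3) and (5), the rounded assignment reaches leaf $\ell$ with probability at least

$$\prod_{(i,v)\in\ell}\Phi(b_i(v),\mu_\ell)\ \ge\ \Phi(W_\ell,\mu_\ell)\ \ge\ \Phi(\rho_\ell,\mu_\ell).$$

By (6), this leaf contributes expected reward at least $\mu_\ell(6\rho_\ell-1)/5$. The same bound holds trivially when $\rho_\ell=0$. Summing over leaves and averaging over trees gives

$$E[1-\mathrm{val}(z)]\le\tfrac65(1-\mathrm{lp}(P)).$$

Computing the rounding probabilities to sufficient precision and applying the method of conditional expectations proves the first claim.

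A semidefinite solution gives a feasible linear solution of the same value: take $t_i$ from its marginals and $\mu$ from its leaf probabilities. Hence $\alpha^*\le6/5$.

For the lower bound, take three variables of bias $\frac12$ and two equally weighted trees. One pays $\frac18$ for even parity and the other pays $\frac18$ for odd parity. Then $\mathrm{opt}=\frac1{16}$. The uniform distributions on even and on odd triples both have the pairwise marginals of independent fair bits, so $\mathrm{sdp}=\frac18$. The ratio in (4) is $15/14$. ∎

### 3.3 Offline Algorithm

Fix an integer $m\ge4$ and let $\delta=1/m$. Call a triple $(n,s,y)$ *forced* if $q_n(v|y,s)<\delta$ for some $v$, and *free* otherwise. For a free triple, round $q_n(1|y,s)$ down to a multiple $b$ of $\delta^7$, so that $b\in[\delta,1-\delta]$. Assign the triple to the *cell* $(n,s,b)$.

Each cell receives a variable $z_{n,s,b}$ of bias $b$. There are at most $Sm^7$ variables. An assignment $z$ defines a strategy $\gamma^z$, which answers with the likelier value at a forced triple and with the cell's variable at a free triple.

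Given $\omega$, call a path *admissible* if it takes the likelier value at every forced step. For an admissible path, let $W$ be the product of the rounded posteriors $b(x_n)$ over its free steps. Let $Q$ be the product of the posteriors over its forced steps, rounded down to a multiple of $\delta^7$. Define the surrogate reward

$$\tilde R=\begin{cases}R&\text{if the path has no free step},\\0&\text{if }W<\delta^3,\\WQ&\text{otherwise},\end{cases}$$

and put $\tilde J(z)=E[1-\tilde R(x^{\gamma^z}(\omega),\omega)]$.

**Lemma 3** *The surrogate has the following properties.*

*(a) $J(\gamma^z)\le(1+\delta)\tilde J(z)$ for every $z$.*

*(b) $\min_z\tilde J(z)\le\frac{1+\delta}{1-\delta}J^*$.*

*(c) For each $\omega$, the map $z\mapsto\tilde R(x^{\gamma^z}(\omega),\omega)$ is either a constant or a copy of a template from a finite set $\Lambda_m$ depending only on $m$. The template has at most $m^7$ query vertices and rewards at most $1-\delta$. It can be constructed in time polynomial in $S$ and $m$.*

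*Proof.* (a) Each free step multiplies $W$ by at most $1-\delta$, and $(1-\delta)^k\le1/(1+k\delta)$. The running product can therefore remain at least $\delta^3$ only for $k<m^4$ free steps.

If $W\ge\delta^3$, then at most $m^4$ factors in $[0,1]$ were rounded, each by at most $\delta^7$. So $|R-\tilde R|\le\delta^3$. If $W<\delta^3$, the running product falls below $\delta^3$ within the first $m^4$ free steps, and the same estimate gives $R\le2\delta^3$. In both cases $|R-\tilde R|\le\delta^2$.

A path with a free step has $R,\tilde R\le1-\delta$, and a path without one has $R=\tilde R$. Every admissible path therefore satisfies

$$1-R\le(1+\delta)(1-\tilde R),\qquad1-\tilde R\le(1+\delta)(1-R).\tag{7}$$

Together with Lemma 1, this proves (a).

(b) Take any $\gamma\in\Gamma^{\mathcal G}$, and obtain $\gamma'$ by imposing the likelier value at all forced triples. If the path of $\gamma$ is admissible, the two strategies follow the same path. If not, the path of $\gamma$ has $1-R>1-\delta$. Hence $J(\gamma')\le J(\gamma)/(1-\delta)$.

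For each cell of positive probability, draw an independent representative $\hat Y_{n,s,b}$ from the law of $Y_{n,s}$ conditioned on that cell. Set $z_{n,s,b}=\gamma'_n(\hat Y_{n,s,b},s)$, and set the remaining variables arbitrarily. Let $\omega'$ be $\omega$ with each free entry replaced by the representative of its cell. Then $\omega'$ has the same law as $\omega$.

The path of $\gamma^z$ in $\omega$ equals the path of $\gamma'$ in $\omega'$. Their surrogate rewards agree, because $\tilde R$ depends on a free entry only through its cell. By (7), the expectation of $\tilde J(z)$ over the representatives is at most $(1+\delta)J(\gamma')$. Taking the infimum over $\gamma$ proves (b).

(c) Process the nodes in order. Follow the likelier value at a forced step, and branch on the cell's variable at a free step. End a branch with reward zero as soon as its running product falls below $\delta^3$. If no branching occurs, the map is constant. Otherwise the result is a tree satisfying (3), and no path repeats a variable because its steps belong to different nodes.

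The running products at any one depth sum to at most 1. So there are at most $m^3$ query vertices at each of at most $m^4$ depths. All biases and rewards belong to finite sets determined by $m$. ∎

The set $\Lambda_m$ depends on neither $N$ nor $\mathcal G$. This is why the main result needs no assumption on the graph.

**Proposition 2** *Fix $\varepsilon>0$. There is a randomized offline algorithm that takes any network satisfying Assumption 1 and any $\tau,\zeta\in(0,1)$, and runs in time polynomial in $S$, $1/\tau$ and $\log(1/\zeta)$. With probability at least $1-\zeta$, it returns a deterministic strategy $\gamma\in\Gamma^{\mathcal G}$ such that*

*(i) $J(\gamma)\le(\alpha^*+\varepsilon)J^*+\tau$;*

*(ii) no change to a single rule lowers $J(\gamma)$ by more than $\tau$.*

*With $6/5$ in place of $\alpha^*+\varepsilon$, the same conclusions are obtained by linear programming.*

*Proof.* The algorithm has three stages.

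*Sampling.* Draw $O(\tau^{-2}(Sm^7+\log(1/\zeta)))$ independent copies of $\omega$, and let $\hat J(z)$ be the empirical version of $\tilde J(z)$. Hoeffding's inequality and a union bound over at most $2^{Sm^7}$ assignments give $\max_z|\hat J(z)-\tilde J(z)|\le\tau/8$, with probability at least $1-\zeta/3$. By Lemma 3(c),

$$\hat J(z)=c_0+c_1(1-\mathrm{val}(z)),\qquad c_0,c_1\ge0,$$

where $\mathrm{val}$ belongs to an instance $I$ of $\Lambda_m$ with $1-\mathrm{opt}(I)\ge\delta$. If $c_1=0$, every $z$ minimizes $\hat J$ and no rounding is needed.

*Rounding.* Definition (4) implies $1-\sigma_{\Lambda_m}(c)\le\alpha^*(1-c)$ for $c\le\mathrm{sdp}(I)$. Apply the rounding theorem with $\eta=\delta^2/3$, repeating it to make the failure probability at most $\zeta/3$. It returns $z$ with

$$1-\mathrm{val}(z)\le\alpha^*(1-\mathrm{opt}(I)+\eta)+\eta\le(\alpha^*+\delta)(1-\mathrm{opt}(I)).$$

Thus $\hat J(z)\le(\alpha^*+\delta)\min\hat J$. Using Lemma 3(a,b), $\alpha^*\le6/5$ and $\delta\le1/4$, we obtain

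$$J(\gamma^z)\le(1+\delta)\Big[(\alpha^*+\delta)\big(\min\tilde J+\tfrac\tau8\big)+\tfrac\tau8\Big]\le\frac{(1+\delta)^2(\alpha^*+\delta)}{1-\delta}\,J^*+\frac\tau2.\tag{8}$$

A sufficiently large constant $m$ gives (i).

Rounding by Lemma 2 instead, with $\eta=\delta^2$, gives (8) with $6/5$ in place of $\alpha^*$, in time polynomial in $m$ as well. Since $J^*\le1$, taking $m$ to be a large multiple of $\lceil1/\tau\rceil$ gives $J(\gamma^z)\le\frac65J^*+\tau$.

*Descent.* We finish with a sampled form of the coordinate descent in [1]. With all rules but the $n$th fixed, (2) becomes

$$1-J=\sum_sE\big[C_n(v,s)\,q_n(v|Y_{n,s},s)\big],\qquad v=\gamma_n(Y_{n,s},s).$$

Here $C_n(v,s)$ is a probability in the model with $X_n$ clamped to $v$. It is the probability that $X_{\pi(n)}=s$ and that every other rule is correct upon receiving its parents' true values.

Estimate each $C_n(v,s)$ by simulation to within $\tau/(8S)$. The rule maximizing $\hat C_n(v,s)q_n(v|y,s)$ over $v$ is then within $\tau/4$ of a best response. This gives one candidate strategy per node. Estimate the penalties of the current strategy and of the candidates to within $\tau/8$. Adopt a candidate if its estimated gain is at least $\tau/2$, and repeat.

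Each adoption lowers $J$ by at least $\tau/4$. So there are at most $4/\tau$ adoptions, and (i) is preserved. At termination every candidate gains less than $3\tau/4$, which proves (ii). Polynomially many fresh samples per round make all these estimates valid with probability at least $1-\zeta/3$. ∎

### 3.4 Matching Lower Bounds

We now reverse the reduction. The obstacle is that a network makes its decisions in one fixed order, whereas different trees may query their variables in conflicting orders.

**Lemma 4** *Fix $K\ge2$ and $\eta>0$. Any query program $P$ whose trees have at most $K$ query vertices can be converted, in polynomial time, into a simple network with $|J^*-(1-\mathrm{opt}(P))|\le\eta$.*

*Proof.* *Ordering the queries.* Let the *levels* be the strings in $\{1,\dots,K\}^H$, ordered lexicographically, where $H$ is a constant with $K\sqrt{K/H}\le\eta/2$. Give each variable one copy per level, with the same bias. Replace each tree by the following weighted family of trees.

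1. Choose $d$ uniformly from $\{0,\dots,H-1\}$, and a uniform string $w$ of length $d$.
2. For $j=1,\dots,K$, independently choose a uniform level $l_j$ with prefix $wj$.
3. Direct the $j$th query along every path to the copy at level $l_j$.

The resulting program $P'$ is larger by a constant factor, and levels strictly increase along each of its paths. Giving equal values to all copies of a variable shows that $\mathrm{opt}(P')\ge\mathrm{opt}(P)$.

Conversely, fix an assignment for $P'$. Let $f_i(w)$ be the mean of the copies of variable $i$ over the levels with prefix $w$. Along the prefixes of a uniform level, these means form a $[0,1]$-valued martingale. Its expected squared increments therefore sum to at most 1. For the random string $w$ above, this says

$$E\,\frac1K\sum_{j=1}^K\big(f_i(wj)-f_i(w)\big)^2\le\frac1H,$$

so $E|f_i(wj)-f_i(w)|\le\sqrt{K/H}$ for all $i$ and $j$.

Given $w$ and the earlier answers, a $j$th query to variable $i$ is answered 1 with probability $f_i(wj)$. Replace this probability by $f_i(w)$ at each of the at most $K$ query vertices. The expected reward changes by at most $K\sqrt{K/H}$. No path repeats a variable, so for each $w$ the new expected reward is that of $P$ under independent variables with means $f_i(w)$. This is at most $\mathrm{opt}(P)$. Hence $\mathrm{opt}(P')\le\mathrm{opt}(P)+\eta/2$.

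*Building the network.* Observed coins and gates first select a tree of $P'$ according to the weights. For each variable $i$ of $P'$, in order of level, add an observed gate $A_i$ and a blind node $X_i$ whose only parent is $A_i$. Let $X_i=0$ if $A_i=0$, and let $\Pr[X_i=1\mid A_i=1]=b_i$.

The bit $A_i$ indicates that the selected tree, answered with the hidden values of the earlier variable nodes, arrives at a query of $i$. Because levels increase along paths, a polynomial-size acyclic circuit of observed gates with fan-in two computes these bits.

Further observed gates identify the leaf $\ell$ that is reached. Using one observed coin per leaf, they produce a bit $Z$ that equals 1 with probability $1-\rho_\ell/W_\ell$. Attach to $Z$ the penalty gadget of Example 2, with $2^{-g}\le\eta/2$.

By (2), we may assume that observed nodes report their observations and that blind nodes answer 0 upon receiving 0. Indeed, these choices make the corresponding factors $r_n$ equal to 1 on the support of $p(x)$. The only relevant freedom left is the answer $z_i$ of each variable node upon receiving 1. If $z$ leads to leaf $\ell$ of the selected tree, all decisions are correct with probability

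$$W_\ell\left[\frac{\rho_\ell}{W_\ell}+\Big(1-\frac{\rho_\ell}{W_\ell}\Big)2^{-g}\right]\in[\rho_\ell,\ \rho_\ell+2^{-g}].$$

Thus $\mathrm{opt}(P')\le1-J^*\le\mathrm{opt}(P')+\eta/2$. ∎

We need one more known result. For $k=2^j-1\ge3$ and any $\eta>0$, it is NP-hard to distinguish systems of $k$-variable Boolean constraints in which a fraction $1-\eta$ can be satisfied from those in which at most a fraction $(k+1)2^{-k}+\eta$ can. This is due to Håstad [11] for $k=3$ and to Chan [12] in general. Give all variables bias $\frac12$, and let each constraint be a full tree paying $2^{-k}$ when it is satisfied. By Lemma 4, for every $\eta>0$ it is NP-hard to distinguish simple networks with

$$1-J^*\ge2^{-k}-\eta\qquad\text{from those with}\qquad1-J^*\le(k+1)4^{-k}+\eta.\tag{9}$$

**Proposition 3** *Fix $\varepsilon\in(0,1)$ and consider simple networks.*

*(a) By the Unique Games theorem [10], there are constants $0<c<c'$ with $c'/c>\alpha^*-\varepsilon$ such that distinguishing $J^*\le c$ from $J^*\ge c'$ is NP-hard. Hence the factor in Proposition 2 cannot be lowered to $\alpha^*-\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With $15/14$ in place of $\alpha^*$, both statements hold without [10].*

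*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves any one of the following on all inputs with probability $2/3$:*

- *a deterministic strategy with $J\le(2-\varepsilon)J^*$;*
- *a randomized strategy with $J\le(\frac32-\varepsilon)J^*$;*
- *a randomized strategy with $1-J\ge(1-J^*)^{2-\varepsilon}$.*

*Proof.* (a) Choose $\Lambda$ and $I_0$ whose ratio in (4) exceeds $\max\{1,\alpha^*-\varepsilon\}$. Raghavendra's hardness theorem and Lemma 4 give the first statement, with

$$c=1-\mathrm{sdp}(I_0)+2\eta,\qquad c'=1-\mathrm{opt}(I_0)-2\eta$$

and $\eta$ small. An algorithm with factor $\alpha^*-\varepsilon$ would decide this gap: run it with a small constant $\tau$ and estimate the penalty of its output by simulation. For the constant $15/14$, use (9) with $k=3$.

(b) Given a satisfiable formula $\varphi$, use observed fair coins $\xi$ and observed gates to compute $A=\varphi(\xi)$. Add a blind child $X_0$ of $A$, which is fair if $A=1$ and zero otherwise. Attach a penalty gadget, with $2^{-g}\le\varepsilon/2$, to the bit $A\wedge[X_0\ne\xi_1]$, computed by observed gates.

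Suppose all satisfying assignments have $\xi_1=v$, and let $\theta=\Pr[A=1]>0$. Answering $v$ at $X_0$ upon receiving 1 shows that $J^*\le\theta/2$. By (2), any strategy giving that answer with probability $a$ has

$$J\ge\tfrac\theta2\,(2-a-2^{-g}).$$

The first guarantee therefore forces $a>0$, and hence $a=1$. The second forces $a\ge\frac12+\frac\varepsilon2$. In either case, sampling the returned rule and taking a majority over independent runs reveals $v$ with high probability. If instead both values of $\xi_1$ extend to satisfying assignments, either answer will do. Fixing $\xi_1$ and continuing with the remaining variables finds a satisfying assignment, which can be verified.

For the third guarantee, take $k$ so large that $(2^{-k-1})^{2-\varepsilon}>(k+2)4^{-k}$, and take $\eta=4^{-k}$. Simulating the returned strategy then decides (9). ∎

All three parts of Proposition 1 are thus best possible. Part (b) also shows that the tolerance $\tau$ in Proposition 2 is necessary: without it, the threshold rises from $\alpha^*$ to 2.

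Finally, the restriction to MAP assignment cannot be lifted.

**Proposition 4** *For every $\varepsilon>0$, it is NP-hard to approximate $\min_\gamma\sum_n\Pr[U_n\ne X_n]$ within a factor $N^{1-\varepsilon}$ on simple networks.*

*Proof.* We reduce from graph 4-colorability. Given a graph with $k\ge1$ edges, pad its edge list by repetition to a length that is a power of two less than $2k$. Blind coins and gates generate a uniform index $e$ into this list, a fair bit $\Theta$, and the binary name $v$ of the endpoint of edge $e$ selected by $\Theta$. These nodes have only blind ancestors, so their messages are constant. Add observed copies of the bits of $e$ and of $v$.

Two encoder blocks read the copies of $v$. A decoder block reads the copies of $e$ and the two encoder outputs. Each block consists of blind nodes with constant hidden values, wired as a fan-in-two multiplexer whose data inputs are parentless nodes. A block has polynomial size, and by a choice of rules it can compute any Boolean function of its inputs.

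Let $N_0\ge k$ be the number of nodes so far. Add $L$ blind nodes with hidden value $\Theta$, each having $\Theta$ and the decoder output as parents.

If the graph is 4-colorable, the encoders can send the color of $v$, from which the decoder recovers $\Theta$. The optimum is then at most $N_0$. Otherwise, under any strategy, the two encoder outputs define a coloring with a monochromatic edge. When that edge is drawn, each of the last $L$ nodes errs with probability $\frac12$. The optimum is then at least $L/(4k)$. Taking $L$ to be a sufficiently large fixed power of $N_0$ proves the claim. ∎

## 4 Discussion

The closest earlier work falls into two groups. The methods of [1], its journal successor [2], and the belief propagation methods of Liu and Ihler [4] search for locally optimal strategies and provide no approximation factor. Methods with global guarantees restrict the structure. Mauá, de Campos and Zaffalon [3] give a fully polynomial approximation scheme for expected utility in limited memory influence diagrams of bounded treewidth and bounded variable cardinality. Cogill and Lall [5] approximate the reward of static teams, with a factor governed by the sizes of the action sets. Exact decentralized detection with dependent observations has long been known to be NP-hard [6]. To our knowledge, Propositions 2 and 3 give the first approximation threshold for (1) in unrestricted acyclic networks.

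Several ingredients are borrowed.

- The rule in Proposition 1(a) extends the heuristic strategy of [1, Example 3]. Part (c) applies the classical bound for posterior sampling (see [13]) to the path representation. Decoders that sample from a power of the posterior are studied in [14].
- Drawing the noise in advance and optimizing over the sampled scenarios follows [15].
- Nonlinear rounding of a linear program follows [16], and the generic results on constraint satisfaction are those of [7], [8].
- The levels in Lemma 4 adapt the multiscale constructions used for ordering problems [17].
- The link between zero-error communication and coloring in Proposition 4 is Witsenhausen's [18].

What is new here is the equivalence, in both directions, between network design and query programs, together with the $6/5$ rounding and the resulting thresholds.

Some questions remain open. Equation (4) characterizes $\alpha^*$, but we have located its numerical value only in $[15/14,\,6/5]$. The generic semidefinite rounding has a very large running-time dependence on $\varepsilon$, which the linear programming version avoids. Lastly, the algorithm of Proposition 2 is centralized and polynomial, whereas an iteration of [1] on a tree is distributed and linear in $N$. We do not know whether nearest-neighbor offline messages can attain the same guarantee.
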